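# The Exact Minimax Success Rate of Policy Extraction from Occupancy Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Stationary-distribution methods for offline reinforcement learning, such as Conservative Density Estimation (CDE), compute an occupancy measure and then extract a policy from it. The occupancy fixes the expected return, but CDE is also evaluated by its *success rate*, the probability that the return reaches a threshold. We determine how much of this probability can be recovered from the occupancy when the per-step rewards are hidden.

Consider a finite MDP of horizon $H$ whose state includes the time step. If some policy with the given occupancy succeeds with probability $p$, then the Markov policy with that occupancy succeeds with probability at least $p^H/H!$. No extraction rule guarantees more, even in deterministic MDPs. Given the laws of all $k$-step segments, the exact value is $p^n/n!$ with $n=\lceil H/k\rceil$. For deterministic MDPs with a fixed start, $p=1$ and at most $B$ transitions in use, the optimal guarantee is $(1+o(1))/B$, and a non-Markov rule attains it. We also construct datasets with 25% successful trajectories on which the exact CDE solution succeeds with probability arbitrarily close to $1/H!$, or less. The factorial examples use very large state spaces and a very wide range of rewards.

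## 1 Introduction

Distribution-correction methods optimize a state-action occupancy and convert it into a policy (Nachum et al., 2019; Lee et al., 2021). CDE (Cen et al., 2024) adds a cap on the occupancy of unseen actions. Its Theorem 2 bounds the loss in expected return by a total-variation distance between state occupancies plus a vanishing extraction error.

One of CDE's main experiments measures something else. In its sparse-MuJoCo tasks, the dense rewards are removed and the top quarter of trajectories, ranked by return, are labeled as successes. A learned policy is scored by how often its hidden dense return passes the same threshold. The implementation takes its target state distribution from the successful trajectories, and some of the datasets mix several behavior policies.

Can the occupancy guarantee be extended to this metric, perhaps with a better extraction step? Two policies with the same occupancy may join the same transitions into different trajectories, so their success rates can differ. On the other hand, success is a threshold on a *sum*, which limits the damage. We find this limit exactly, over all extraction rules. Throughout, the MDP is finite, the start is fixed, and the state includes the time step.

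1. We prove that a Markov policy with extraction error $\Delta$ succeeds with probability at least $(p-\Delta)_+^H/H!$, where $p$ is the success rate of any policy with the target occupancy. The bound is tight. At $\Delta=0$, no rule that sees only the occupancy and the dynamics has a better guarantee.

2. We quantify two ways to improve on it. Segments of length $k$ replace $H$ by exactly $\lceil H/k\rceil$. In deterministic MDPs with $p=1$ and at most $B$ transitions in use, a flow-decomposition rule guarantees $1/B$, which is optimal including the leading constant.

3. We realize the lower bound under the sparse-MuJoCo labeling protocol. It applies to CDE with every strictly convex regularizer, and to every other algorithm whose data is the unordered collection of labeled transitions.

## 2 Related Work

**Occupancies and Markov policies.** Every history-dependent policy has a Markov policy with the same occupancy (Derman & Strauch, 1966; Laroche et al., 2022). The closest work on what this replacement loses is Lazzati & Metelli (2026). They give a three-step MDP in which every Markov policy misses the expert's return distribution by a constant in Wasserstein distance. When the reward is known, they repair this by adding the accumulated reward to the state. That repair is unavailable here because the reward is hidden. We know of no published work that determines the minimax success rate in this setting.

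**Learning from successful trajectories.** Imitating successes cannot lower the success rate when the behavior policy is Markov and success is a function of the terminal state (Russo, 2026; see also Dayan & Hinton, 1997). Russo notes that a mixture of behavior policies requires the history as the state. Our results measure the cost of discarding that history. Return conditioning can also fail by imitating lucky transitions (Paster et al., 2022; Brandfonbrener et al., 2022). Our hard instances are deterministic, so luck plays no part.

**Techniques.** Hiding structure behind random labels is standard in offline RL lower bounds (Foster et al., 2022; Liu et al., 2026). Those bounds concern sample complexity for expected return, whereas ours hold with the exact occupancy and dynamics. Flow decomposition is classical (Ford & Fulkerson, 1962). The averaging step in Proposition 2 follows the partition argument for nonnegative sums (Manickam & Miklós, 1988).

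## 3 Method

### 3.1 Preliminaries

We consider a finite MDP with state layers $\mathcal S_0,\dots,\mathcal S_H$, one initial state $s_0$, one terminal state, and transition kernel $T$. The available actions may depend on the state. An *edge* is a transition $e=(s,a,s')$ between consecutive layers, and it carries a real reward $r(e)$. A trajectory $\tau=(e_1,\dots,e_H)$ has return $G(\tau)=\sum_t r(e_t)$. Given a threshold $c$, the **success rate** of a policy is
$$
\mathrm{Succ}(\pi)=\Pr\nolimits_\pi[G\ge c].
$$

An *instance* consists of an MDP, a threshold and a **demonstrator** $\beta$, which may be randomized and history-dependent. Its **occupancy** $d(e)$ is the probability that $\beta$ uses $e$. We define $d(s)$ and $d(s,a)$ in the same way. In a deterministic MDP, every distribution over trajectories is a demonstrator. In particular, the uniform distribution over the successful trajectories of a dataset is a demonstrator with success rate one.

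### 3.2 Extraction Rules

An **extraction rule** receives the states, the actions, $T$, $c$ and $d$. It returns a policy, which may be randomized and history-dependent. It never observes $r$, either in training or in deployment. The *guarantee* of a rule on a class of instances is the infimum of its success rate over the class. The **minimax success rate** is the supremum of this guarantee over all rules.

#### 3.2.1 Markov Extraction

Markov extraction returns $\pi^d(a|s)=d(s,a)/d(s)$, whose occupancy is $d$. For another Markov policy $\pi$, define the **extraction error**
$$
\Delta(\pi)=\sum_{s}d(s)\,D_{\mathrm{TV}}\big(\pi(\cdot|s),\pi^d(\cdot|s)\big),
$$
where the sum is over nonterminal states. CDE's extraction loss, with equal weights on the time steps, is
$$
\ell(\pi)=\frac1H\sum_s d(s)\,D_{\mathrm{KL}}\big(\pi(\cdot|s)\,\|\,\pi^d(\cdot|s)\big).
$$
The Pinsker and Cauchy–Schwarz inequalities give $\Delta(\pi)\le H\sqrt{\ell(\pi)/2}$.

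#### 3.2.2 Decomposition Extraction

In a deterministic MDP, $d$ is a unit flow from $s_0$ to the terminal state. Choose a trajectory whose edges all have positive remaining flow, subtract the smallest of these flows along it, and repeat until nothing remains. Decomposition extraction plays one of the chosen trajectories **uniformly at random**, ignoring their weights.

### 3.3 Theoretical Analysis

**Theorem 1 (Guarantee of Markov extraction).** *In every instance with horizon $H$ and $\mathrm{Succ}(\beta)\ge p$, every Markov policy $\pi$ satisfies*
$$
\mathrm{Succ}(\pi)\ \ge\ \frac{(p-\Delta(\pi))_+^H}{H!}.
$$

The proof is in Appendix A.1. The dynamics may be stochastic, and the bound does not depend on the rewards or on the numbers of states and actions.

**Theorem 2 (No rule has a better guarantee).** *Let $H\ge1$, $p\in(0,1]$ and $\eta>0$. There is a finite family of deterministic instances of horizon $H$, each with $\mathrm{Succ}(\beta)\ge p$, that share their dynamics, threshold and occupancy, and have the following properties.*

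*(a) Every extraction rule has success rate at most $p^H/H!+\eta$ on some member. Markov extraction does so on every member.*

*(b) Given $H\ge2$ and $\Delta\in[0,p)$, the family can be chosen so that each member also has a Markov policy with $\Delta(\pi)\le\Delta$ and $\mathrm{Succ}(\pi)\le(p-\Delta)^H/H!+\eta$.*

*Hence the minimax success rate for horizon $H$ and $\mathrm{Succ}(\beta)\ge p$ is exactly $p^H/H!$.*

The proof is in Appendix A.2. Each action has a hidden rank, and the demonstrator uses the same rank at every step. The state carries a hidden counter that turns any increase in rank into a penalty larger than the whole initial reward. The counter starts at a random value, so the occupancy reveals nothing about the ranks. A learner therefore plays $H$ independent ranks, and these are nonincreasing with probability about $1/H!$.

Multi-step targets and action chunking use more than single transitions. The next result gives the exact value of this extra information.

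**Corollary 1 (Segments).** *Let $1\le k\le H$ and $n=\lceil H/k\rceil$. Suppose that a rule also receives the joint law under $\beta$ of every $k$ consecutive edges. The minimax success rate for horizon $H$ and $\mathrm{Succ}(\beta)\ge p$ is then exactly $p^n/n!$.*

The proof is in Appendix A.3. Even for $p=1$, a constant guarantee requires segments that cover a constant fraction of the episode.

When the size of the instance is bounded instead of its horizon, the optimal rule changes.

**Theorem 3 (Optimal guarantee in the number of transitions).** *Let $V(B)$ be the minimax success rate over deterministic instances of any horizon with $\mathrm{Succ}(\beta)=1$ and at most $B$ edges of positive occupancy. Decomposition extraction guarantees $1/B$. If $K:=B-9\lceil\log_2B\rceil^2\ge2$, then*
$$
\frac1B\ \le\ V(B)\ \le\ \frac1K+\frac1{K^2}.
$$
*In particular, $V(B)=(1+o(1))/B$. Markov extraction has no guarantee polynomial in $1/B$ on this class.*

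The proof is in Appendix A.4. Its hard instances have at most two states per layer and horizon $O(\log^2B)$.

## 4 Examples

We now consider two questions about the evaluation of CDE.

(1) Does the factorial loss occur under its **sparse-reward labeling**?

(2) How does the answer change with **few trajectories** or **bounded rewards**?

The answers below are proved, and we report no simulations.

### 4.1 Results on sparse-reward datasets

Given a dataset, let $c$ be the largest return reached by at least a quarter of its trajectories. Label the last transition of each such trajectory with 1, label all other transitions with 0, and discard the dense rewards.

By the *exact CDE solution* we mean the policy of an occupancy $\bar d$ that maximizes
$$
\mathbb E_{\bar d}[\text{label}]-\alpha D_f(\bar d\,\|\,d^{\mathcal D})
$$
subject to the $\gamma$-discounted flow equations and the cap on unseen actions. Here $d^{\mathcal D}$ is the empirical distribution of transitions, with any positive weights on the time steps. The terminal state is absorbing, and its self-loop has positive weight in $d^{\mathcal D}$.

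**Proposition 1.** *For every $H\ge2$ and $\eta>0$, there is a finite family of deterministic MDPs, each with a dataset that contains every available transition and in which exactly 25% of the trajectories succeed, such that:*

*(a) On every member, the exact CDE solution has success rate at most $1/H!+\eta$. This holds for all $\gamma\in(0,1)$, all $\alpha>0$, every strictly convex $f$ and every cap.*

*(b) Every algorithm that sees only the dynamics and the multiset of labeled transitions has success rate at most $1/H!+\eta$ on some member.*

The proof is in Appendix A.5. Already at $H=4$, the bound is about 4%, against 25% for the behavior policy. Replaying one intact successful trajectory would give 100%.

This does not contradict Theorem 2 of Cen et al. (2024), which concerns expected Markov rewards. It shows that their bound cannot extend to success rates. If the data consist of the successful trajectories alone, the data occupancy equals that of a policy that always succeeds. Both the occupancy distance and the extraction error then vanish, yet the gap in success rate is at least $1-1/H!-\eta$.

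### 4.2 Scarce data and bounded rewards

**Proposition 2.** *Consider deterministic instances of any horizon in which $\beta$ is uniform over $K$ successful trajectories. The minimax success rate is exactly $1/K$, and Markov extraction attains it.*

**Proposition 3.** *Consider instances of horizon $H$ with rewards in $[0,1]$, in which every demonstration has return at least $c+M$ for some margin $M>0$. Markov extraction guarantees $M/H$. If $H$ is even and $4\ln H\le M\le H/8$, no rule guarantees more than $9M/H$.*

Both proofs are in Appendix A.6. A factorial loss thus requires factorially many trajectories, and a margin that is tiny compared with the range of the rewards. With bounded rewards and a moderate margin, the worst-case loss is still nearly linear in the horizon.

## 5 Conclusion

When per-step rewards are hidden, an occupancy measure certifies exactly a $p^H/H!$ probability of reaching a return threshold. In terms of the horizon, Markov extraction is already optimal, so improving the guarantee requires more information, such as longer segments. In terms of the number of transitions of a deterministic instance with $p=1$, decomposition extraction is asymptotically optimal and Markov extraction is not.

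These are worst-case results, and we do not claim that the loss occurs in MuJoCo. The positive guarantees need the time step in the state. We have not determined the minimax success rate when $H$ and $B$ are bounded at the same time.

## A Supplementary Derivations and Proofs

The impossibility proofs share one observation. Suppose that a family of deterministic instances gives a rule the same input on every member. The rule then produces the same distribution over paths on every member. If each *fixed* path succeeds with probability at most $v$ on a randomly drawn member, the rule has success rate at most $v$ on some member.

### A.1 Proof for Theorem 1

We prove a statement about layered graphs, with parallel edges allowed. Write $s_e$ for the initial vertex of $e$.

**Lemma 1.** *Let $Q$ be a distribution on paths of $H$ edges from $s_0$, with edge and vertex marginals $d$. At each nonterminal vertex, let $\kappa$ be a distribution on the outgoing edges, and let $P$ be the resulting Markov path law. Put $\Delta=\sum_e\big(d(e)-d(s_e)\kappa(e)\big)_+$. Then*
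$$
P[G\ge c]\ \ge\ \frac{(Q[G\ge c]-\Delta)_+^H}{H!}.
$$

Theorem 1 follows by taking $\kappa(s,a,s')=\pi(a|s)T(s'|s,a)$. Since $d(s,a,s')=d(s)\pi^d(a|s)T(s'|s,a)$, this choice gives $\Delta=\Delta(\pi)$.

*Proof.* For a path $\tau$, let $s_t(\tau)$ be its vertex in layer $t$. Let $G_t(\tau)=\sum_{j>t}r(e_j)$ be its remaining return. Define $Z_t(\tau)$ as the probability that the chain $\kappa$, started at $s_t(\tau)$, collects at least $G_t(\tau)$.

Call a nonnegative measure $\nu$ on paths *admissible* if its edge marginals satisfy $\nu(e)\le d(s_e)\kappa(e)$. Any restriction of an admissible measure is admissible.

**Step 1: an inequality for admissible measures.** We claim that every admissible $\nu$ of total mass $q$ satisfies
$$
\int Z_t\,d\nu\ \ge\ \frac{q^{H-t+1}}{(H-t+1)!},\qquad 1\le t\le H. \tag{1}
$$
This holds at $t=H$ because $Z_H=1$. Suppose that it holds at $t+1$ for all admissible measures.

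Take $\tau$ with $\nu(\tau)>0$, and put $s=s_t(\tau)$. Consider a path $\tau'$ through $s$ with $G_t(\tau')\ge G_t(\tau)$. If the chain takes the next edge of $\tau'$ and then collects at least $G_{t+1}(\tau')$, it collects at least $G_t(\tau)$ in total. Admissibility gives $\kappa(e)\ge\nu(e)/d(s)$ for each edge $e$ leaving $s$. Therefore
$$
Z_t(\tau)\ \ge\ \frac1{d(s)}\sum_{\substack{\tau':\ s_t(\tau')=s\\ G_t(\tau')\ge G_t(\tau)}}\nu(\tau')\,Z_{t+1}(\tau').
$$
Integrating over $\tau$ and exchanging the sums gives
$$
\int Z_t\,d\nu\ \ge\ \int Z_{t+1}W\,d\nu,
\qquad
W(\tau'):=\frac{\nu\{\tau:\ s_t(\tau)=s_t(\tau'),\ G_t(\tau)\le G_t(\tau')\}}{d(s_t(\tau'))}.
$$

Fix $y\ge0$ and a vertex $s$ in layer $t$. Among the paths through $s$ with $W\le y$, if there are any, choose one with the largest $G_t$. The numerator of its $W$ counts all of these paths, so their mass is at most $y\,d(s)$. Summing over $s$ gives $\nu\{W\le y\}\le y$.

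The restriction of $\nu$ to $\{W>y\}$ is thus admissible and has mass at least $q-y$. By the induction hypothesis,
$$
\int Z_{t+1}W\,d\nu=\int_0^\infty\!\int_{\{W>y\}}Z_{t+1}\,d\nu\,dy
\ \ge\ \int_0^q\frac{(q-y)^{H-t}}{(H-t)!}\,dy=\frac{q^{H-t+1}}{(H-t+1)!}.
$$
This proves (1).

**Step 2: choice of the measure.** On the support of $Q$, set
$$
\nu(\tau)=Q(\tau)\,\mathbf 1\{G(\tau)\ge c\}\prod_{t=1}^H\min\Big\{1,\frac{d(s_{e_t})\kappa(e_t)}{d(e_t)}\Big\}.
$$
Keeping only the factor that belongs to an edge $e$ shows that $\nu(e)\le d(s_e)\kappa(e)$, so $\nu$ is admissible. The inequality $1-\prod_tz_t\le\sum_t(1-z_t)$ for $z_t\in[0,1]$ shows that its mass is at least $Q[G\ge c]-\Delta$.

Every path in the support of $\nu$ has $G_1(\tau)\ge c-r(e_1)$. Also $\nu(e_1)\le\kappa(e_1)$, because $d(s_0)=1$. Conditioning on the first edge gives $P[G\ge c]\ge\int Z_1\,d\nu$. Now apply (1) with $t=1$. ∎

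### A.2 Proof for Theorem 2

**Dynamics.** Choose integers $A\ge2$ and $R>2A^H$, and put $m=\lceil pA\rceil$. Let $\mathcal A=\{0,\dots,A-1\}$. Let $\Gamma$ be the group of arrays $(x_{t,a})_{1\le t\le H,\,a\in\mathcal A}$ with entries in $\mathbb Z_R$, and write $\mathbf 1_{t,a}$ for its coordinate vectors.

Each intermediate layer is a copy of $\Gamma$. The first action is a pair $(x_0,a_1)\in\Gamma\times\mathcal A$, and every later action is some $a_t\in\mathcal A$. The state after step $t<H$ is
$$
x_t=x_{t-1}+\mathbf 1_{t,a_t}.
$$
Step $H$ leads to the terminal state. The threshold is $c=0$.

**Hidden parameter.** A member of the family is indexed by $\theta=(b,\sigma_1,\dots,\sigma_H)$, where $b\in\mathbb Z_R$ and each $\sigma_t$ is a permutation of $\mathcal A$. The *rank* played at step $t$ is $u_t=\sigma_t(a_t)$. Define the counter
$$
L(x)=b-\sum_{t,a}A^{t-1}\sigma_t(a)\,x_{t,a}\pmod R.
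$$
Write $[z]\in\{0,\dots,R-1\}$ for the residue of $z$.

**Rewards.** At each step $t\ge2$, the agent pays the penalty
$$
H^{[L(x_{t-1})+A^{t-2}u_t]}.
$$
At step 1 it receives $g(x_0,a_1)$. This is defined as the sum of the $H-1$ penalties along the path that starts with $(x_0,a_1)$ and keeps the rank $u_1$ throughout. In addition, the agent pays $H^R$ at every step with $u_t\ge m$. Each reward is a function of its edge.

**Demonstrator.** The demonstrator draws $x_0\in\Gamma$ and $u\in\mathcal A$ uniformly and independently, then plays rank $u$ at every step. Its return is exactly zero when $u<m$, so $\mathrm{Succ}(\beta)\ge m/A\ge p$.

Given $u$, the array $x_{t-1}$ is a translate of $x_0$ and is therefore uniform. Hence $(x_{t-1},a_t)$ is uniform on $\Gamma\times\mathcal A$ at every step. The occupancy does not depend on $\theta$.

**Which paths succeed.** Since $g\le(H-1)H^{R-1}<H^R$, a path with some $u_t\ge m$ fails.

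Put $\lambda=[L(x_0)]$, and call a path *interior* if $A^H\le\lambda<R-A^H$. We have $L(x_t)=L(x_{t-1})-A^{t-1}u_t$. The exponent of the penalty at step $t$ is thus $[\lambda+o_t]$, where
$$
o_t=A^{t-2}(u_t-u_{t-1})-\sum_{j=1}^{t-2}A^{j-1}u_j.
$$
The last sum lies between $0$ and $A^{t-2}-1$. It follows that $|o_t|<A^H$, that $o_t\le0$ if $u_t\le u_{t-1}$, and that $o_t\ge1$ if $u_t>u_{t-1}$.

On an interior path no exponent wraps around. Applying these bounds to the constant-rank path gives $g(x_0,a_1)\le(H-1)H^\lambda$. Any increase in rank costs at least $H^{\lambda+1}$, which exceeds this. An interior path can therefore succeed only if
$$
m>u_1\ge u_2\ge\dots\ge u_H. \tag{2}
$$

**Part (a).** Fix a path and draw $\theta$ uniformly. The ranks are independent and uniform, and $\lambda$ is uniform. Exactly $\binom{m+H-1}{H}$ rank sequences satisfy (2). The path succeeds with probability at most
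$$
\binom{m+H-1}{H}A^{-H}+\frac{2A^H}{R}. \tag{3}
$$
The first term tends to $p^H/H!$ as $A\to\infty$. Choose $A$, and then $R$, large enough to make (3) at most $p^H/H!+\eta$. This proves the claim for every rule.

For fixed $\theta$, Markov extraction chooses $x_0$ and all the actions independently and uniformly. One coefficient of $L$ equals $-1$, so $\lambda$ is again uniform. Thus (3) bounds its success rate on every member.

**Part (b).** Put $j=\lfloor\Delta A\rfloor$, so that $j<m$. Modify $\pi^d$ at the last step only, by moving the probability of ranks $0,\dots,j-1$ to rank $A-1$. The extraction error is $j/A\le\Delta$.

A successful interior path now either has nonincreasing ranks in $\{j,\dots,m-1\}$ with $u_H<A-1$, or has $u_1=\dots=u_H=A-1$. The success rate is at most
$$
\binom{m-j+H-1}{H}A^{-H}+A^{-(H-1)}+\frac{2A^H}{R}.
$$
For large $A$ and then large $R$, this is at most $(p-\Delta)^H/H!+\eta$.

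Finally, part (a) and Theorem 1 together give the minimax value. ∎

### A.3 Proof for Corollary 1

**Guarantee.** Cut the horizon into $n$ blocks of length $k$, the last possibly shorter. Within each block, draw each action from its conditional law under $\beta$, given the block's first state and the part of the block seen so far. This uses only the supplied segment laws. Transitions follow $T$ under both policies, so each block has the same law as under $\beta$, given its first state. Treat blocks as edges and apply Lemma 1 with $\Delta=0$. The success rate is at least $p^n/n!$.

**Impossibility.** Take the family of Appendix A.2 with horizon $n$. Place its $i$-th decision at step $(i-1)k+1$. Every other step has one action, gives zero reward, and carries the current array forward unchanged, until step $H$ enters the terminal state.

Any $k$ consecutive steps contain exactly one decision, say the $i$-th. Their edges are a fixed function of $(x_{i-1},a_i)$, which is uniform for every $\theta$. All members therefore have the same segment laws, and (3) applies with $n$ in place of $H$. ∎

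### A.4 Proof for Theorem 3

**Guarantee.** Each round of the decomposition preserves flow conservation and removes at least one edge. It produces at most $B$ trajectories $\tau_i$, with positive weights $w_i$ that sum to one. We have
$$
\sum_iw_iG(\tau_i)=\sum_ed(e)r(e)=\mathbb E_\beta[G]\ge c.
$$
Some $\tau_i$ therefore succeeds, and it is played with probability at least $1/B$.

**Construction.** Put $J=\lceil\log_2K\rceil$, $h=3J$ and $c=0$. Define $g_0=0$ and $g_{j+1}=(h+1)g_j+1$. The MDP passes through states $v_0,\dots,v_J$, of which the last is terminal.

- There are $K$ parallel edges from $s_0$ to $v_0$, ranked $1,\dots,K$. The edge of rank 1 is a *jackpot* with reward $hg_J$. The others have reward zero.
- For $0\le j<J$, a *corridor* of $h$ steps joins $v_j$ to $v_{j+1}$. Each step has two parallel edges: a *good* edge with reward $g_j$, and a *bad* edge with reward $-(hg_j+1)$.
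- For $1\le j<J$, a separate *bypass* of $h$ zero-reward steps also joins $v_j$ to $v_{j+1}$.

There are at most $K+3hJ=K+9J^2\le B$ edges.

The demonstrator draws $\xi$ uniformly from $(0,1]$ and takes the first edge of rank $\lceil K\xi\rceil$. From $v_j$ it takes the bypass if $\xi>2^{-j}$, all the good edges if $2^{-j-1}<\xi\le2^{-j}$, and all the bad edges if $\xi\le2^{-j-1}$.

Taking all the bad edges in corridors $0,\dots,j-1$ costs $h\sum_{i<j}(hg_i+1)=hg_j$. If $2^{-j-1}<\xi\le2^{-j}$ with $j<J$, corridor $j$ repays this amount. If $\xi\le2^{-J}\le1/K$, the jackpot covers the cost $hg_J$. So every demonstration succeeds.

**Impossibility.** Parallel edges have equal occupancy. We may therefore permute the $K$ initial edges, and independently swap each good and bad pair, without changing the input of the rule. Do this uniformly at random.

A traversal of corridor $j$ that uses a bad edge contributes at most $(h-1)g_j-hg_j-1<0$. Every path enters corridor 0. A path can thus succeed only by taking the jackpot or by using only good edges in some corridor. For a fixed path, this has probability at most
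$$
\frac1K+J2^{-h}\ \le\ \frac1K+2^{-2J}\ \le\ \frac1K+\frac1{K^2}.
$$

**Markov extraction.** For any $J\ge1$, replace the first step by two edges: a jackpot used when $\xi\le2^{-J}$, and a zero-reward edge used otherwise. All demonstrations still succeed, and there are at most $9J^2+2$ edges. The same union bound gives $\mathrm{Succ}(\pi^d)\le2^{-J}+J2^{-3J}$. This is eventually smaller than any inverse polynomial in the number of edges. ∎

### A.5 Proof for Proposition 1

Take the family of Appendix A.2 with $p=1$. Put one demonstration in the dataset for each pair $(x_0,u)$. Each has return zero, and together they use every edge exactly once.

Add to the MDP one path with return $-1$ that shares only the initial and terminal states with the rest. Include three copies of it for each demonstration. Exactly a quarter of the trajectories have return zero, so $c=0$.

**Part (b).** The multiset of labeled transitions is the same for every $\theta$, and the new path fails. Hence (3) applies to every such algorithm.

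**Part (a).** Every available action occurs in the data, so the cap is vacuous. A feasible discounted occupancy has the form $\bar d(e)=(1-\gamma)\gamma^{t-1}\phi(e)$ at step $t$, where $\phi$ is a unit flow. Its mass on the terminal self-loop is the constant $\gamma^H$.

Let $\rho$ be the amount of $\phi$ that enters the original graph. The expected label, and the divergence on the added path, depend only on $\rho$. At each step, the edges of the original graph carry total flow $\rho$. By strict convexity and Jensen's inequality, their contribution to $D_f$ is minimized only when $\bar d/d^{\mathcal D}$ is constant on them.

The flow that equals $\rho d$ on the original graph and $1-\rho$ on the added path is feasible, and it attains these minima at all steps at once. Every maximizer therefore has this form. Its policy has success rate $\rho\,\mathrm{Succ}(\pi^d)\le1/H!+\eta$. ∎

The conclusion is unchanged if the label is instead given when the running sum first reaches the threshold. Adding a large constant $C$ to every reward and $HC$ to the threshold makes this possible only at the last step.

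### A.6 Proof for Propositions 2 and 3

**Guarantee in Proposition 2.** Keep one copy of an edge for each of the $K$ trajectories that uses it. Start $K$ walkers at $s_0$. At each state, assign the outgoing copies to the walkers present by a fresh uniform bijection. Flow conservation makes this possible.

Given the past, a walker at $s$ receives $e$ with probability $d(e)/d(s)$. Each walker therefore follows $\pi^d$. Every copy is used once, so the returns sum to at least $Kc$, and at least one walker succeeds. Taking expectations gives $K\,\mathrm{Succ}(\pi^d)\ge1$.

**Guarantee in Proposition 3.** If $c<0$, every trajectory succeeds. Otherwise $G\le c+H\mathbf 1\{G\ge c\}$. Since $\pi^d$ and $\beta$ have the same occupancy,
$$
c+M\le\mathbb E_{\pi^d}[G]\le c+H\,\mathrm{Succ}(\pi^d).
$$

**A common construction.** Let $H=2h$. Each of the first $h$ steps has one state and $K$ parallel edges, of which one has reward 0 and the others have reward 1. The last $h$ steps consist of $K$ internally disjoint paths. One of them has reward 1 on every edge, and the others have reward 0.

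The first demonstration uses all the exceptional edges. The other $K-1$ demonstrations use the remaining edges, each exactly once. All $K$ have return $h$.

Choose the exceptional edge at each of the first $h$ steps, and the exceptional final path, independently and uniformly. The occupancy is unaffected. Any fixed path has return
$$
h-X+hY,\qquad X\sim\mathrm{Binomial}(h,1/K),\quad Y\sim\mathrm{Bernoulli}(1/K).
$$

For Proposition 2, take $c=h$. The success probability is at most $1/K+(1-1/K)^h$, which tends to $1/K$ as $h\to\infty$.

For Proposition 3, take $c=h-M$ and $K=\lfloor H/(4M)\rfloor$. Then $K\ge H/(8M)$ and $\mathbb EX\ge2M$. By the Chernoff bound, the success probability is at most
$$
\frac1K+\Pr[X\le M]\ \le\ \frac{8M}{H}+e^{-M/4}\ \le\ \frac{9M}{H}. \qquad ∎
$$
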